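\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\DeclareMathOperator{\Pen}{Pen}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A Short Proof of the Oracle Inequality\\ in the Popularity Adjusted Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Noroozi, Rimal and Pensky, which bounds the error of the penalized least
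squares estimator in the Popularity Adjusted Block Model (PABM) with $n$ nodes and an unknown number $K$ of
communities. We give a short proof whose only input from the theory of concentration is Hoeffding's lemma.
For a fixed partition of the nodes, every normalized estimation error is a value of one quadratic map on a convex
body of dimension $4nK+1$. The map has a mean value property, so a single application of Jensen's inequality
controls the noise in all blocks together. The proof needs no bounds on norms of random matrices and no covering
numbers. It gives numerical constants, shows that the logarithmic terms of the penalty can be dropped, and also
yields the bound on the clustering error under a weaker condition.

\vspace{2mm}
\noindent{\bf AMS (2000) Subject Classification}: Primary: 62F12, 62H30. Secondary: 05C80
\end{abstract}

\section{Introduction}
\label{sec:intro}

Block models describe a network through a partition of its nodes into communities. The data form a symmetric
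adjacency matrix $A \in \{0,1\}^{n\times n}$, whose entries
\begin{equation} \label{eq:model}
A_{i,j} \sim \mbox{Bernoulli}(P_{i,j}), \quad 1 \le i \le j \le n,
\end{equation}
are independent, and the model specifies how the symmetric matrix $P$ depends on the community labels
$c_1,\ldots,c_n \in \{1,\ldots,K\}$.

In the Stochastic Block Model (SBM), $P_{i,j}$ is a function of $(c_i,c_j)$. The degree-corrected model of
\cite{KN} gives every node a weight of its own. The Popularity Adjusted Block Model (PABM) of Sengupta and Chen
\cite{SC} gives every node one weight for each community:
\begin{equation} \label{eq:PABM}
P_{i,j} = \Lambda_{i,c_j}\, \Lambda_{j,c_i}, \quad \Lambda \in \RR_+^{n \times K}.
\end{equation}

Noroozi, Rimal and Pensky \cite{NRP} observed that, under \eqref{eq:PABM}, the communities cut $P$ into $K^2$
blocks of rank at most one. They fitted matrices of this form by least squares with the penalty
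\begin{equation} \label{eq:oldpen}
\Pen(n,K) = H_1\, nK + H_2\, K^2 \ln n + H_3\, n \ln K,
\end{equation}
where $H_1$, $H_2$ and $H_3$ are sufficiently large absolute constants. Their main result (Theorem~1 of \cite{NRP};
we follow the numbering of the arXiv version) concerns the resulting estimator $\hat P$ of the true matrix $P_*$
with $K_*$ communities. It states that, for some absolute constants $H$ and $\tilde C$ and all $t>0$,
\begin{equation} \label{eq:old}
\begin{gathered}
\PP\left\{ \|\hat P - P_*\|_F^2 \le H \Pen(n,K_*) + \tilde C\, t \right\} \ge 1 - 3e^{-t}, \\
\EE \|\hat P - P_*\|_F^2 \le H \Pen(n,K_*) + \tilde C .
\end{gathered}
\end{equation}
Nothing is assumed about the number, the sizes or the separation of the communities. Bounds of the same type were
later obtained for a structurally sparse PABM in \cite{NPR} and for a nested family of block models in \cite{NP}.

However, the proof in \cite{NRP}, which is the only proof of \eqref{eq:old} known to us, is fairly demanding.
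It splits the random error into three terms, using projections onto the singular vectors of the blocks of $A$ and
of $P_*$. Two of the terms lead to the sum of the squared spectral norms of the blocks of the noise matrix.
That sum is handled by four results in succession: the bound of Bandeira and van Handel \cite{BvH} on the expected
norm of a random matrix, Talagrand's inequality for convex functions \cite{BLM}, the equivalence of sub-Gaussian
conditions \cite{Ver}, and the inequality of Hsu, Kakade and Zhang \cite{HKZ} for quadratic forms.

Our aim is to prove \eqref{eq:old} without any of these tools. The key observation is that, for a fixed partition,
all directions in which a fitted matrix can deviate from $P_*$ are values of a single map, the sum of a linear and
a bilinear one, on a convex body $\calB$ of dimension $d = 4nK+1$. The value of this map at $x$ equals its average
over $x+\calB$, and $x + \calB \subset 2\calB$. By Jensen's inequality, a supremum over $\calB$ can therefore be
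replaced by an average over $2\calB$ at the cost of the volume ratio $2^d$. It then remains to consider one fixed
linear form in the Bernoulli errors. The term $nK$ of the penalty is, up to a constant, the logarithm of the volume
ratio.

Several ingredients are borrowed. The basic inequality for penalized least squares and the weighted sum over
models are standard (see, e.g., \cite{Gir}). The comparison with the best approximation of $P_*$ under a given
partition, and the use of rank two differences, are taken from \cite{NRP}; for the SBM, the former appears in
\cite{GLZ} and \cite{KTV}. Averaging a bilinear form over independent perturbations of its arguments is a device
of the PAC-Bayesian method, see Catoni and Giulini \cite{CG}. Our use of it is closest to that of Zhivotovskiy
\cite[Section~2.1]{Zhi}, who averages over Euclidean balls in order to study sample covariance matrices.
What we add is the parametrization that lets one such average absorb the whole random error.

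The paper has two further sections. Section~\ref{sec:est} contains the statements. Specifically,
Sections~\ref{sec:notation} and~\ref{sec:opt} fix the notation and define the estimator,
Section~\ref{sec:errors} states the theorem, and Section~\ref{sec:clust} applies it to clustering.
Section~\ref{sec:proofs} contains the proofs.

\section{Estimation and clustering}
\label{sec:est}

\subsection{Notation}
\label{sec:notation}

We write $\|B\|_F$ and $\|B\|_{op}$ for the Frobenius and the spectral norms of a matrix $B$, and
$\langle B, C\rangle = \Tr(B^T C)$. The Lebesgue measure is denoted by $\vol$. A star marks the true value of a
parameter, and $\Xi = A - P_*$ is the noise matrix.

A partition of the nodes into nonempty communities $\calN_1,\ldots,\calN_K$, of sizes $n_1,\ldots,n_K$, is recorded
by the clustering matrix $Z \in \{0,1\}^{n\times K}$ whose $k$-th column is the indicator of $\calN_k$. The set
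$\calM_{n,K}$ of such matrices has at most $K^n$ elements. For $B \in \RR^{n\times n}$, the block $B^{(k,l)}(Z)$ is
the sub-matrix with rows in $\calN_k$ and columns in $\calN_l$. We omit the argument $Z$ when it is fixed.

\subsection{Optimization procedure}
\label{sec:opt}

With every $Z \in \calM_{n,K}$ associate the closed set
\[
\calF_Z = \left\{ \Theta \in \RR^{n\times n} :\ \rank \Theta^{(k,l)}(Z) \le 1, \ \ k,l = 1,\ldots,K \right\}.
\]
The only property of the PABM that we use is that $P_* \in \calF_{Z_*}$ for some $Z_* \in \calM_{n,K_*}$.
The estimator is any solution of the problem
\begin{equation} \label{eq:opt}
(\hat P, \hat Z, \hat K) \in \argmin_{\Theta, Z, K} \left\{ \|A - \Theta\|_F^2 + \Pen(n,K) \right\}
\quad \mbox{s.t.} \quad \Theta \in \calF_Z,\ \ Z \in \calM_{n,K},\ \ 1 \le K \le n.
\end{equation}
In \cite{NRP}, the nodes are sorted by community before the fit and put back afterwards, and the blocks are
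required to have rank exactly one. Sorting preserves the Frobenius norm, and the zero matrix is a limit of rank one
matrices, so the two problems have the same infimum. Hence, the estimator of \cite{NRP} is a solution of
\eqref{eq:opt}.

\subsection{The penalty and the estimation errors}
\label{sec:errors}

We need only a lower bound on the penalty. Fix $\beta \in (0,1)$ and suppose that
\begin{equation} \label{eq:pen}
\Pen(n,K) \ge 1000\, \beta^{-1}\, nK, \quad K = 1,\ldots,n.
\end{equation}
Set $H = (1-\beta)^{-1}$ and $\tilde C = 200\, \beta^{-1}(1-\beta)^{-1}$.

\begin{thm} \label{th:oracle}
Let $A$ follow \eqref{eq:model} with $P = P_* \in \calF_{Z_*}$, where $Z_* \in \calM_{n,K_*}$. Let
$(\hat P,\hat Z,\hat K)$ solve \eqref{eq:opt} with a penalty that satisfies \eqref{eq:pen}. Then, for all $t>0$,
\begin{gather}
\PP\left\{ n^{-2} \|\hat P - P_*\|_F^2 \le n^{-2} H \Pen(n,K_*) + n^{-2}\, \tilde C\, t \right\} \ge 1 - e^{-t},
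\label{eq:prob} \\
n^{-2}\, \EE \|\hat P - P_*\|_F^2 \le n^{-2} H \Pen(n,K_*). \label{eq:mean}
\end{gather}
\end{thm}

The penalty \eqref{eq:oldpen} satisfies \eqref{eq:pen} with $\beta = 1000/H_1$ whenever $H_1 > 1000$ and
$H_2, H_3 \ge 0$. Thus, Theorem~\ref{th:oracle} contains both inequalities in \eqref{eq:old}, for all $n$ and
$K_*$. As in \cite{NRP}, the factor $H$ can be brought arbitrarily close to one by enlarging the penalty.
One may also take $H_2 = H_3 = 0$. For example, $\Pen(n,K) = 2000\, nK$ gives
\[
n^{-2}\, \EE\|\hat P - P_*\|_F^2 \le 4000\, K_*/n,
\]
which improves the order of the bound \eqref{eq:old} when $K_* \gg n/\ln n$. The constants have not been optimized.

The same proof applies when the model holds only approximately.

\begin{cor} \label{cor:approx}
Let $P_* \in [0,1]^{n\times n}$ be any symmetric matrix, and let $\hat P$ solve \eqref{eq:opt} under
\eqref{eq:pen}. Then, for every $t>0$, with probability at least $1-e^{-t}$,
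\[
\|\hat P - P_*\|_F^2 \le H \min_{\Theta,Z,K} \left\{ (1+\beta) \|\Theta - P_*\|_F^2 + 2\Pen(n,K) \right\}
+ 2 \tilde C\, t,
\]
where the minimum is subject to the constraints in \eqref{eq:opt}.
\end{cor}

Model \eqref{eq:model} includes the diagonal of $A$, as does the theory in \cite{NRP}. If the diagonal is set to
zero instead, then $\EE A$ moves by at most $\sqrt n$ in the Frobenius norm, and Corollary~\ref{cor:approx} shows
that the order of the error bound does not change. We do not treat the separate bound for uniformly sparse networks
with known $K$ (Theorem~2 of \cite{NRP}), since Hoeffding's lemma takes no account of small variances.

\subsection{The clustering errors}
\label{sec:clust}

Suppose now that $K = K_*$ is known. For $\rho \in (0,1)$, let $\Upsilon(Z_*,\rho)$ consist of those
$Z \in \calM_{n,K}$ that disagree with $Z_*$ on at least $\rho n$ nodes under every relabeling of the communities.

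\begin{cor} \label{cor:clust}
Let $P_* \in \calF_{Z_*}$ with $Z_* \in \calM_{n,K}$, and let $(\hat P, \hat Z)$ minimize $\|A-\Theta\|_F$ over
$Z \in \calM_{n,K}$ and $\Theta \in \calF_Z$. Suppose that, for some $t>0$ and all $Z \in \Upsilon(Z_*,\rho)$,
\begin{equation} \label{eq:sep}
\|P_*\|_F^2 - \sum_{k,l=1}^K \|P_*^{(k,l)}(Z)\|_{op}^2 > 4000\, nK + 800\, t.
\end{equation}
Then, with probability at least $1 - e^{-t}$, $\hat Z$ misclassifies fewer than $\rho n$ nodes.
\end{cor}

In Theorem~3 of \cite{NRP}, the sum in \eqref{eq:sep} carries a factor $1+\alpha_n$ with $\alpha_n \in (0,1/2)$,
and the left-hand side has to be at least $C \alpha_n^{-1}(nK + K^2 \ln n)$ for an absolute constant $C$.
With $C = 2400$, that condition implies \eqref{eq:sep} for $t=n$. Hence, that theorem follows as well.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:oracle}}

{\bf Overview.} The noise enters the estimation error only through the variables
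\begin{equation} \label{eq:W}
W_Z = \sup_{\Theta \in \calF_Z,\ \Theta \ne P_*} \frac{|\langle \Xi, \Theta - P_* \rangle|}{\|\Theta - P_*\|_F}.
\end{equation}
Lemma~\ref{lem:main} in Section~\ref{sec:suppl} shows, by averaging, that
$\EE \exp(W_Z^2/200) \le 3 \cdot 16^{nK}$. We add up these bounds over all partitions and compare $\hat P$ with
$P_*$ in \eqref{eq:opt}.

\medskip
\noindent
{\bf Proof.} Let $Y$ be the maximum of $W_Z^2 - 1000\, nK$ over $1 \le K \le n$ and $Z \in \calM_{n,K}$.
Since $K^n \le 2^{nK}$ and $e^5 > 128$, Lemma~\ref{lem:main} gives
\[
\EE\, e^{Y/200} \le \sum_{K=1}^n K^n \cdot 3 \cdot 16^{nK}\, e^{-5nK} \le 3 \sum_{K=1}^{\infty} 4^{-K} = 1.
\]
Therefore, by the inequalities of Markov and Jensen,
\begin{equation} \label{eq:Y}
\PP\{Y > 200\, t\} \le e^{-t}, \qquad \EE\, Y \le 0.
\end{equation}
Put $D = \|\hat P - P_*\|_F$. The triple $(P_*,Z_*,K_*)$ is feasible in \eqref{eq:opt}, so
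\[
\|\Xi - (\hat P - P_*)\|_F^2 + \Pen(n,\hat K) \le \|\Xi\|_F^2 + \Pen(n,K_*).
\]
Expanding the square and using \eqref{eq:W}, we obtain
\begin{equation} \label{eq:basic}
D^2 \le 2\, W_{\hat Z}\, D + \Pen(n,K_*) - \Pen(n,\hat K).
\end{equation}
By the definition of $Y$ and by \eqref{eq:pen}, for all $K$, $Z \in \calM_{n,K}$ and $r \ge 0$,
\begin{equation} \label{eq:young}
2\, W_Z\, r \le \beta r^2 + \beta^{-1} W_Z^2 \le \beta r^2 + \beta^{-1} Y + \Pen(n,K).
\end{equation}
Inserting \eqref{eq:young}, with $Z = \hat Z$ and $r=D$, into \eqref{eq:basic} yields
\[
(1-\beta)\, D^2 \le \Pen(n,K_*) + \beta^{-1} Y.
\]
Now \eqref{eq:prob} and \eqref{eq:mean} follow from \eqref{eq:Y}. \qed

\subsection{Proofs of Corollaries~\ref{cor:approx} and~\ref{cor:clust}}

{\it Proof of Corollary~\ref{cor:approx}.} Lemma~\ref{lem:main} assumes no structure of $P_*$, so \eqref{eq:Y} and
\eqref{eq:young} remain valid. Comparing $\hat P$ with any feasible $(\Theta,Z,K)$ and writing
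$r = \|\Theta - P_*\|_F$, we get, in place of \eqref{eq:basic},
\[
D^2 \le r^2 + 2\, W_{\hat Z}\, D + 2\, W_Z\, r + \Pen(n,K) - \Pen(n,\hat K).
\]
Two applications of \eqref{eq:young} give $(1-\beta) D^2 \le (1+\beta) r^2 + 2\Pen(n,K) + 2\beta^{-1} Y$, and
\eqref{eq:Y} completes the proof. \qed

\medskip
\noindent
{\it Proof of Corollary~\ref{cor:clust}.} Here \eqref{eq:basic} holds without the penalties, so that
$D \le 2 W_{\hat Z}$. By the Eckart--Young theorem, the squared Frobenius distance from a matrix $B$ to the matrices
of rank at most one is $\|B\|_F^2 - \|B\|_{op}^2$. Applying this to each block, we obtain
\[
\|P_*\|_F^2 - \sum_{k,l=1}^K \|P_*^{(k,l)}(\hat Z)\|_{op}^2 \le D^2 \le 4 W_{\hat Z}^2 \le 4000\, nK + 4Y.
\]
By \eqref{eq:Y}, $Y \le 200\, t$ with probability at least $1-e^{-t}$. On this event, \eqref{eq:sep} rules out
$\hat Z \in \Upsilon(Z_*,\rho)$. \qed

\subsection{Supplementary statements and their proofs}
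\label{sec:suppl}

In this section, $A$ follows \eqref{eq:model} with an arbitrary symmetric matrix $P = P_* \in [0,1]^{n\times n}$.
The first statement is a classical consequence of Hoeffding's lemma \cite{Hoe}: if $\xi$ has mean zero and takes
values in an interval of length one, then $\EE\, e^{\lambda \xi} \le e^{\lambda^2/8}$ for all $\lambda \in \RR$.

\begin{lem} \label{lem:linear}
If $T \in \RR^{n\times n}$ is nonrandom and $\|T\|_F \le 1$, then
$\EE \exp\left( \langle \Xi, T\rangle^2/2 \right) \le \sqrt 2$.
\end{lem}

\noindent{\bf Proof.}
We have $\langle \Xi, T\rangle = \sum_{i \le j} w_{i,j}\, \Xi_{i,j}$, where $w_{i,i} = T_{i,i}$ and
$w_{i,j} = T_{i,j} + T_{j,i}$ for $i<j$. The summands are independent and $\sum_{i\le j} w_{i,j}^2 \le 2$.
Let $g$ be a standard normal variable independent of $\Xi$. Conditioning first on $\Xi$ and then on $g$, we obtain
\[
\EE \exp\left(\langle \Xi, T\rangle^2/2\right) = \EE \exp\left(g \langle \Xi, T\rangle\right)
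\le \EE \exp(g^2/4) = \sqrt 2,
\]
as claimed. \qed

\begin{lem} \label{lem:main}
For every $Z \in \calM_{n,K}$, the variable \eqref{eq:W} satisfies $\EE \exp(W_Z^2/200) \le 3 \cdot 16^{nK}$.
\end{lem}

\noindent{\bf Proof.}
{\it Parametrization.} Let $Q$ be a point of the closed set $\calF_Z$ nearest to $P_*$ in the Frobenius norm. Set
$T = (Q-P_*)/\|Q-P_*\|_F$, with $T=0$ if $Q = P_*$. Neither matrix is random. Consider triples $x = (s,U,V)$, where
$s \in \RR$, and $U$ and $V$ are collections of matrices $U^{(k,l)} \in \RR^{n_k \times 2}$ and
$V^{(k,l)} \in \RR^{n_l \times 2}$, $k,l = 1,\ldots,K$. These triples form a vector space of dimension
$d = 4nK+1$. Define a convex body in this space by
\[
\calB = \Big\{ (s,U,V):\ \ |s| \le 1, \quad \sum_{k,l} \|U^{(k,l)}\|_F^2 \le 1, \quad
\max_{k,l} \|V^{(k,l)}\|_{op} \le 1 \Big\},
\]
and let $f(x)$ be the $n\times n$ matrix with the blocks
\[
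f(x)^{(k,l)} = s\, T^{(k,l)} + 2\, U^{(k,l)} \big(V^{(k,l)}\big)^T .
\]
Since $\|BC\|_F \le \|B\|_F \|C\|_{op}$ for any matrices $B$ and $C$,
\begin{equation} \label{eq:ten}
\|f(y)\|_F \le 2 + 2\cdot 2 \cdot 2 = 10 \quad \mbox{for all } y \in 2\calB.
\end{equation}

We claim that $(\Theta - P_*)/r \in f(\calB)$ whenever $\Theta \in \calF_Z$ and $r = \|\Theta - P_*\|_F > 0$.
Indeed, $s = \|Q-P_*\|_F/r \le 1$ by the choice of $Q$. Hence $M = (\Theta - Q)/(2r)$ satisfies $\|M\|_F \le 1$,
and its blocks have rank at most two. Take for the columns of $V^{(k,l)}$ an orthonormal basis of the row space of
$M^{(k,l)}$, padded with zero columns if necessary, and set $U^{(k,l)} = M^{(k,l)} V^{(k,l)}$. Then
$(s,U,V) \in \calB$ and $U^{(k,l)} (V^{(k,l)})^T = M^{(k,l)}$, so that $f(s,U,V) = sT + 2M = (\Theta-P_*)/r$.
Consequently,
\begin{equation} \label{eq:sup}
\exp(W_Z^2/200) \le \sup_{x \in \calB} \varphi(x), \quad \mbox{where} \quad
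\varphi(x) = \exp\left( \langle \Xi, f(x) \rangle^2/200 \right).
\end{equation}

{\it Averaging.} The body $\calB$ is a product of three sets, each symmetric about the origin. Therefore, the three
components of a uniformly distributed point of $x + \calB$ are independent, and their means are the components of
$x$. Since $f$ is the sum of a linear function of $s$ and a bilinear function of $(U,V)$, the average of $f$ over
$x+\calB$ equals $f(x)$. Moreover, $x + \calB \subset 2\calB$ for $x \in \calB$, by convexity. Thus, Jensen's
inequality for the convex function $a \mapsto \exp(a^2/200)$ gives, for all $x \in \calB$,
\[
\varphi(x) \le \frac{1}{\vol(\calB)} \int_{x+\calB} \varphi(y)\, dy
\le \frac{1}{\vol(\calB)} \int_{2\calB} \varphi(y)\, dy.
\]
The right-hand side does not depend on $x$. For each $y \in 2\calB$, \eqref{eq:ten} allows us to apply
Lemma~\ref{lem:linear} to the matrix $f(y)/10$, which gives $\EE\, \varphi(y) \le \sqrt 2$. Taking expectations in
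\eqref{eq:sup}, we conclude that
\[
\EE \exp(W_Z^2/200) \le \sqrt 2\ \frac{\vol(2\calB)}{\vol(\calB)} = \sqrt 2 \cdot 2^{4nK+1} \le 3 \cdot 16^{nK},
\]
which proves the lemma. \qed

\end{document}
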